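\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\bA}{\overline{\mathcal A}}
\newcommand{\cK}{\mathcal K}
\newcommand{\vy}{\mathbf y}
\newcommand{\vx}{\mathbf x}

\begin{document}
\title{Passive Observations Determine the Nonlinear Response of Polynomial Gradient Networks under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear network with symmetric couplings and equal white noise at every node, lagged covariances of the observed nodes reveal their couplings and impulse responses, whatever the hidden part may be. This paper asks what survives when the couplings are nonlinear. We consider continuous-time gradient diffusions with independent additive noise of a known common level. The energy is a confining polynomial of unknown degree in an unknown number of variables. We prove that the equilibrium law of the observed nodes, sampled at any one period, determines the links between them and their law under every bounded force or feedback applied to them. It also determines the number of hidden variables, once decoupled ones are discarded. No genericity, sparsity or weak coupling is assumed. For real-analytic periodic energies, the same data determine the whole energy, up to a rigid motion of the hidden coordinates and a decoupled summand. For general real-analytic energies the response is not determined: we construct two five-node networks whose observed node fluctuates identically but responds differently. These are identifiability results, and no sample complexity is claimed.
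\end{abstract}

\section{Introduction}

A main reason to infer a network is to predict what happens when some of its nodes are acted upon. Hidden nodes usually prevent this, because they create correlations that look like direct influence. Conditions under which the observed subgraph of a large linear network can still be learned are surveyed in \cite{MSS}.

Chen, Wang and Shen \cite{CWS} found that symmetry removes the difficulty exactly. Let $\vy_{t+1}=\mathbf A\vy_t+\mu\vx_{t+1}$, with $\mathbf A$ symmetric and stable and $\vx_t$ standard white noise. On any observed set $S$, the stationary lagged covariances satisfy
\begin{equation}\label{lin}
[\mathbf R_j-\mathbf R_{j+2}]_S=\mu^2[\mathbf A^j]_S .
\end{equation}
The case $j=1$ gives their estimator. Vu, Lokhov and Vuffray \cite{VLV} treat all $j$, prove finite-sample bounds, and point out that the hidden coordinates can be recovered at best up to a rotation. Since $[\mathbf A^j]_S$ is the impulse response, \eqref{lin} says that passive local data predict every local intervention.

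For nonlinear symmetric networks, the fluctuation--dissipation theorem \cite{Kubo} gives the response to first order in the force. Second-order formulas already involve further kinetic quantities \cite{BKLM}, and extracting the second order from partial observations has been studied in \cite{BHK,Adi}. The note \cite{Adi} poses the problem of predicting a forced tracer from its unforced motion in an unknown Langevin system, and gives an adiabatic approximation. Exact identifiability results for partially observed stochastic equations cover linear and some two-dimensional near-linear models \cite{Browning}. Other results assume a known acyclic graph with every node excited \cite{VH}, or a generic quantum Hamiltonian with a controlled probe \cite{CCH}.

We study the question to all orders, for continuous-time gradient networks with equal additive noise. The contributions are the following.
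\begin{itemize}
\item For \emph{every} confining polynomial energy, the equilibrium law of the observed nodes determines their links and their response to all bounded forces and feedback laws. We characterize exactly which pairs of such networks have the same observed law (Theorem~\ref{main}).
\item One node determines the entire network, up to a rigid motion of the hidden coordinates, if the network is connected and the leading form of its polynomial energy is $\sum_kc_ky_k^d$ with $c_k>0$ and $d\ge4$ even (Corollary~\ref{whole}). Apart from a decoupled summand, the same holds for every real-analytic periodic energy (Theorem~\ref{torus}).
\item In Theorem~\ref{main}, ``polynomial'' cannot be replaced by ``real-analytic'', even for bounded perturbations of a quadratic energy (Theorem~\ref{counter}).
\end{itemize}

Several tools come from other subjects. Proposition~\ref{theta} uses the Gelfand--Naimark--Segal construction and the absence of aliasing for reversible processes \cite{HS}. Commutators of a generator with an observation, and their Schr\"odinger form, are the estimation algebras of nonlinear filtering \cite{TWY}. Lemma~\ref{geom}(i) adapts the focal-point argument for basic mean curvature of Riemannian foliations \cite{AR}, and algebras closed under the Laplacian are studied in \cite{MR}. Theorem~\ref{counter} uses a symmetry argument in the spirit of Sunada \cite{Sunada}.

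\textbf{Notations:} There are $N$ nodes, and the nonempty observed set $S$ consists of the first $|S|$ of them. Points of $\R^N$ are written $y=(y_1,\dots,y_N)$ and the random state is $\vy_t$. A function also stands for the operator of multiplication by it, and $T1$ is the operator $T$ applied to the constant $1$. We put $\Gamma(f,g)=\nabla f\cdot\nabla g$ and $\pi(g)=\int g\,d\pi$. A prime always refers to a second network with the same set $S$.

\section{Problem Formulation}

The network state obeys
\begin{equation}\label{sde}
d\vy_t=-\nabla V(\vy_t)\,dt+\sqrt2\,d\vx_t,
\end{equation}
where $\vx_t$ is a standard Brownian motion in $\R^N$. Gradient drifts are exactly those whose coupling matrix, the Jacobian, is symmetric at every state. Nodes $k\ne j$ are \emph{linked} if $\partial_k\partial_jV\not\equiv0$. Interactions among three or more nodes are allowed. When $V$ is a quadratic form, the Euler scheme of \eqref{sde} is the symmetric autoregression above.

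\begin{assumption}\label{ass}
The energy $V$ is a polynomial, and $\int(1+|y|)^ne^{-V(y)}dy<\infty$ for all $n$.
\end{assumption}

We use the following standard facts, valid whenever $V$ is smooth and $e^{-V}$ is integrable \cite{Gri}. The diffusion does not explode. From every starting point it converges in total variation to $\pi\propto e^{-V}$. Its semigroup $P_t=e^{tL}$, where $L=\Delta-\nabla V\cdot\nabla$, is self-adjoint on $L^2(\pi)$.

The data are the samples $[\vy_{n\tau}]_S$, $n\ge0$, with $\vy_0\sim\pi$ and a fixed period $\tau>0$. Their joint law is the \emph{observed law}. By ergodicity, one infinite record determines it. Neither $N$ nor $V$ is known.

An \emph{intervention} adds $\mathbf u_t\,dt$ to the equations of the observed nodes for $t\ge0$. Here $\mathbf u_t\in\R^S$ is any bounded, progressively measurable function of the observed past. The \emph{response} is the map from interventions to the resulting laws of the observed path.

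Call $V$ \emph{minimal} if there is no proper subspace $W\supseteq\R^S$ such that $V(w+z)=V_1(w)+V_2(z)$ for $w\in W$ and $z\in W^\perp$. If there is one, $z$ never influences the observed nodes. Discarding it preserves Assumption~\ref{ass}, the observed law, the response and the links within $S$. Thus minimality can always be arranged. For quadratic $V$ it is Kalman observability.

\section{Main Results}

We first convert equality of observed laws into an operator identity. We then state the results on the response and on the hidden topology.

\subsection{An Intertwining Operator}

Let $\Theta:L^2(\pi)\to L^2(\pi')$ be bounded. A pair $(T,T')$ of differential operators with polynomial coefficients is \emph{matched} if, as distributions,
\begin{equation}\label{match}
T'\Theta\varphi=\Theta T\varphi\qquad\text{for all }\varphi\in C_c^\infty(\R^N).
\end{equation}
Matched pairs form an algebra. Cutting off a polynomial $\varphi$ shows that \eqref{match} also holds for it.

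\begin{proposition}\label{theta}
Let $V,V'$ satisfy Assumption~\ref{ass} and have the same observed law. There is a contraction $\Theta$, with $\Theta1=1$ and $\Theta^*1=1$, for which the following hold.
\begin{enumerate}
\item[(i)] The pairs $(L,L')$ and $(y_k,y'_k)$, $k\in S$, are matched.
\item[(ii)] If $(g,g')$ is a matched pair of polynomials, then $\Theta F(g)=F(g')\Theta$ for every bounded Borel $F$. In particular $g$ and $g'$ have the same law.
\item[(iii)] If $g,g',h,h'$ are polynomials and both $(h,h')\neq(0,0)$ and $(hg,h'g')$ are matched, then $(g,g')$ is matched.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M$ be a linear combination of products of $P_\tau$ and bounded functions of the observed coordinates. Then $\|M1\|^2=\langle1,M^*M1\rangle$ is determined by the observed law, because $P_\tau$ is self-adjoint. So $M1\mapsto M'1$ extends to an isometry between closed subspaces. Extend it by zero on the orthogonal complement, which is also invariant, and call it $\Theta$. It intertwines $P_\tau$ and the bounded functions of the observed coordinates. Hence it intertwines $P_t=P_\tau^{t/\tau}$ for every $t$, and (i) follows.

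For nonreal $\lambda$, apply \eqref{match} to $\varphi/(g-\lambda)$. This shows that $\Theta$ intertwines the resolvents of $g$ and $g'$, which gives (ii). In (iii) we have $h'\ne0$ by (ii), and $h'g'\Theta\varphi=\Theta(hg\varphi)=h'\Theta(g\varphi)$. Divide by $h'$.
\end{proof}

\begin{remark}
Commutators of $L$ with functions do not see $V$ directly. Indeed,
\begin{equation}\label{gauge}
e^{-V/2}Le^{V/2}=L+\tfrac12[L,V]+\tfrac18[[L,V],V]=\Delta-U,\qquad U=\tfrac14|\nabla V|^2-\tfrac12\Delta V,
\end{equation}
so they only see $U$, whereas the response depends on the force $-\nabla V$. Passing from $U$ to $V$ is the decisive step. Theorem~\ref{counter} shows that it can fail without Assumption~\ref{ass}.
\end{remark}

\subsection{Identification of the Nonlinear Response}

\begin{theorem}\label{main}
Let $V$ and $V'$ be minimal and satisfy Assumption~\ref{ass}, and fix $\tau>0$. The following are equivalent, where in (b) and (c) a constant may be added to $V'$.
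\begin{enumerate}
\item[(a)] The observed laws coincide.
\item[(b)] $N=N'$, and there are points $c,c'$ with the following property. If $T$ is any product of copies of $\Delta$ and of multiplications by $V$, $\Delta V$ and $y_k$ $(k\in S)$, and $T'$ is the same product for $V'$, then $(T1)(c)=(T'1)(c')$.
\item[(c)] The stationary process $\big([\vy_t]_S,(\partial^\alpha V(\vy_t))_\alpha\big)_{t\ge0}$ has the same law in both networks. Here $\alpha$ ranges over the multi-indices supported in $S$, including $\alpha=0$.
\item[(d)] The responses coincide.
\end{enumerate}
Without minimality, (a) and (d) remain equivalent, and they imply that the links within $S$ are the same.
\end{theorem}

All remaining proofs are in the supplementary material. Statement (c) is the nonlinear counterpart of recovering $\mathbf A_S$. A coupling $\partial_k\partial_jV(\vy_t)$ may now depend on hidden nodes, change sign and have mean zero. Its joint law with the observed signals is nevertheless identified, and so is that of the total energy. Table~\ref{tab} compares the conclusions.

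\begin{table}[h]
\centering
\caption{What the observed law determines, for symmetric couplings and equal additive noise}\label{tab}
\begin{tabular}{lll}
\hline
Result&Dynamics&Determined\\
\hline
\cite{CWS}&linear, discrete time&$\mathbf A_S$\\
\cite{VLV}&linear, discrete time&all $[\mathbf A^j]_S$, with rates\\
\cite{Kubo}&equilibrium&response to first order\\
Theorem~\ref{main}&\eqref{sde}, confining polynomial $V$&full response, observed links, minimal $N$\\
Theorem~\ref{torus}&\eqref{sde}, periodic analytic $V$&coupled part of $V$, up to a rigid motion\\
\hline
\end{tabular}
\end{table}

\subsection{Identification of the Hidden Topology}

\begin{corollary}\label{whole}
Let $V=\sum_kc_ky_k^d+V_0$, where $c_k>0$, $d\ge4$ is even, and $V_0$ is any polynomial of degree less than $d$. Suppose every node is joined to $S$ by a path of links. If $V'$ is minimal, satisfies Assumption~\ref{ass} and has the same observed law, then $V'$ arises from $V$ by a rigid motion of the hidden coordinates and the addition of a constant. If $V'$ has the same form as $V$, the linear part of this motion is a signed permutation, so the two graphs are isomorphic.
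\end{corollary}

For networks of phases, no condition on the form of the energy is needed. Here \eqref{sde} runs on the torus and the signals are read modulo $2\pi$.

\begin{theorem}\label{torus}
Let $V$ and $V'$ be real-analytic and $2\pi$-periodic in each coordinate. Their observed laws coincide if and only if, after a rigid motion of the hidden coordinates of each network,
\[
V=V_1(w)+V_2(z),\qquad V'=V_1(w)+V_2'(z'),
\]
where $w$ includes all observed coordinates. In that case the responses coincide.
\end{theorem}

Both statements apply when $|S|=1$.

\section{Counterexamples}

Three examples show the limits of these results. The first concerns the polynomial hypothesis.

\begin{theorem}\label{counter}
There are two real-analytic energies on $\R^5$, each equal to $|y|^2/2$ plus a function that is bounded together with all its derivatives, with the following properties for $S=\{1\}$. The stationary observed processes have the same law in continuous time. Their laws under some constant force are different.
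\end{theorem}

Second, a minimal polynomial energy need not be determined up to a rigid motion, although its response is determined. We use the Clifford systems of \cite{FKM}. Take symmetric $8\times8$ matrices $C_1,\dots,C_5$ with $C_iC_j+C_jC_i=2\delta_{ij}\mathbf I$ and $C_1\cdots C_5=\mathbf I$. Put $C_i^\pm=C_i\oplus(\pm C_i)$. For observed $w\in\R^5$ and hidden $z\in\R^{16}$, let
\[
V^\pm=|w|^2+\rho^2+\sum_iw_ip_i,\qquad \rho=|z|^2,\quad p_i=z^TC_i^\pm z .
\]
Assumption~\ref{ass} holds since $|\sum_iw_ip_i|\le|w|\rho$. Both energies are minimal, because $|z|^4$ has no orthogonal splitting and $z$ is coupled to $w$. For both signs,
\[
\Gamma(p_i,p_j)=4\delta_{ij}\rho,\quad\Gamma(\rho,p_i)=4p_i,\quad\Gamma(\rho,\rho)=4\rho,\quad\Delta p_i=0,\quad\Delta\rho=32 .
\]
So Theorem~\ref{main}(b) holds at the origin. A rigid motion of $z$ taking one energy to the other would fix $0$ and conjugate each $C_i^+$ to $C_i^-$. This is impossible, since the products $C_1^\pm\cdots C_5^\pm$ have traces $16$ and $0$.

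Third, symmetry cannot be dropped, even for linear drifts $-My$. The matrices
\[
M=\begin{pmatrix}1&3\\0&4\end{pmatrix},\qquad M'=\begin{pmatrix}4&\sqrt{24}\\0&1\end{pmatrix}
\]
give node $1$ the same spectral density, $2(\omega^2+25)/((\omega^2+1)(\omega^2+16))$. A unit force eventually shifts its mean by $1$ in one network and by $1/4$ in the other.

\section{Conclusion}

The conclusion of \eqref{lin}, that passive local data predict local interventions, holds for all gradient diffusions \eqref{sde} with confining polynomial or periodic analytic energy. It fails for general analytic energies. The proofs use the whole observed law and give neither rates nor an efficient algorithm. Quantitative versions remain open, as does the analogous question for nonlinear discrete-time recursions.

\begin{thebibliography}{99}
\bibitem{MSS} V. Matta, A. Santos and A. H. Sayed, ``Graph learning under partial observability,'' \emph{Proc. IEEE}, vol. 108, 2020.
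\bibitem{CWS} Y. Chen, Z. Wang and X. Shen, ``An unbiased symmetric matrix estimator for topology inference under partial observability,'' arXiv:2203.15500, 2022.
\bibitem{VLV} M. Vu, A. Y. Lokhov and M. Vuffray, ``Symmetric linear dynamical systems are learnable from few observations,'' arXiv:2512.05337, 2025.
\bibitem{Kubo} R. Kubo, ``The fluctuation-dissipation theorem,'' \emph{Rep. Prog. Phys.}, vol. 29, 1966.
\bibitem{BKLM} U. Basu, M. Kr\"uger, A. Lazarescu and C. Maes, ``Frenetic aspects of second order response,'' \emph{Phys. Chem. Chem. Phys.}, vol. 17, 2015.
\bibitem{BHK} U. Basu, L. Helden and M. Kr\"uger, ``Extrapolation to nonequilibrium from coarse-grained response theory,'' \emph{Phys. Rev. Lett.}, vol. 120, 2018.
\bibitem{Adi} ``Adiabatic approximation of coarse grained second order response,'' arXiv:2204.10217, 2022.
\bibitem{Browning} A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman and R. E. Baker, ``Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models,'' arXiv:2503.19241, 2025.
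\bibitem{VH} R. Vizuete and J. M. Hendrickx, ``Nonlinear network identifiability: The static case,'' arXiv:2309.06854, 2023.
\bibitem{CCH} S. Chen, J. Cotler and H.-Y. Huang, ``Quantum probe tomography,'' arXiv:2510.08499, 2025.
\bibitem{HS} L. P. Hansen and J. A. Scheinkman, ``Back to the future: Generating moment implications for continuous-time Markov processes,'' \emph{Econometrica}, vol. 63, 1995.
\bibitem{TWY} L.-F. Tam, W. S. Wong and S. S.-T. Yau, ``On a necessary and sufficient condition for finite dimensionality of estimation algebras,'' \emph{SIAM J. Control Optim.}, vol. 28, 1990.
\bibitem{AR} M. M. Alexandrino and M. Radeschi, ``Isometries between leaf spaces,'' \emph{Geom. Dedicata}, vol. 174, 2015.
\bibitem{MR} R. A. E. Mendes and M. Radeschi, ``Laplacian algebras, manifold submetries, and the inverse invariant theory problem,'' \emph{Geom. Funct. Anal.}, vol. 30, 2020.
\bibitem{Sunada} T. Sunada, ``Riemannian coverings and isospectral manifolds,'' \emph{Ann. of Math.}, vol. 121, 1985.
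\bibitem{Gri} A. Grigor'yan, \emph{Heat Kernel and Analysis on Manifolds}. AMS, 2009.
\bibitem{FKM} D. Ferus, H. Karcher and H.-F. M\"unzner, ``Cliffordalgebren und neue isoparametrische Hyperfl\"achen,'' \emph{Math. Z.}, vol. 177, 1981.
\end{thebibliography}

\section{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\textbf{Notations:} Algebras are real and contain the constants, and operations on pairs are componentwise. For an algebra of functions, $H_y$ is the space of their gradients at $y$. The orthogonal projection onto $W$ is $\Pi_W$. The Brownian motion with generator $\Delta$ is $B_t$. We often use
\[
2\Gamma(f,g)=[[L,f],g]=[[\Delta,f],g],
\]
which shows that matched pairs of functions are closed under $\Gamma$.

\subsection{Three Preliminary Lemmas}

\begin{lemma}\label{lines}
Let $\mathcal B$ be an algebra of real-analytic functions, or of pairs of them, closed under $\Gamma$. Then $D^ng[\nabla f,\dots,\nabla f]\in\mathcal B$ for all $f,g\in\mathcal B$ and all $n$. In the case of pairs, suppose that $g(y)=g'(y')$ for all $(g,g')\in\mathcal B$. Then $O:\nabla f(y)\mapsto\nabla f'(y')$ is a linear isometry of $H_y$ onto $H'_{y'}$, and
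\[
g(y+w)=g'(y'+Ow)\qquad\text{for all }w\in H_y\text{ and }(g,g')\in\mathcal B .
\]
\end{lemma}

\begin{proof}
The first claim follows by induction and polarization from
\[
\Gamma\big(f,D^ng[\nabla f,\dots,\nabla f]\big)=D^{n+1}g[\nabla f,\dots,\nabla f]+\tfrac n2D^ng[\nabla\Gamma(f,f),\nabla f,\dots,\nabla f].
\]
The map $O$ is well defined and isometric because $\Gamma(f,f)(y)=\Gamma(f',f')(y')$. The analytic functions $t\mapsto g(y+t\nabla f(y))$ and $t\mapsto g'(y'+t\nabla f'(y'))$ have the same Taylor series, so they agree at $t=1$.
\end{proof}

\begin{lemma}\label{walk}
Let $(g_i,g_i')$ be pairs of polynomials on $\R^N$. Suppose $(T1)(c)=(T'1)(c')$ for all corresponding products of $\Delta$ and the $g_i$. Let $X_n$ be a random walk from $0$ with independent rotation-invariant steps. Then $(g_i(c+X_n))_{i,n}$ and $(g_i'(c'+X_n))_{i,n}$ have the same law. The same therefore holds along Brownian motions started at $c$ and $c'$.
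\end{lemma}

\begin{proof}
Condition on the step lengths. On polynomials, averaging over a sphere of radius $r$ is a terminating series $\sum_j\kappa_{j,N}r^{2j}\Delta^j$ (Pizzetti's formula). Every conditional mixed moment is thus a finite linear combination of numbers $(T1)(c)$, with the same coefficients on both sides. The variables are conditionally bounded, so their moments determine their law.
\end{proof}

\begin{lemma}\label{fk}
Let $V$ satisfy Assumption~\ref{ass}, and let $\varphi\ge0$ be continuous, compactly supported and nonzero. Alternatively, let $V$ be smooth and periodic and let $\varphi=1$. Then there is $C>0$ such that for all $y$,
\begin{equation}\label{FK}
e^{-V(y)/2}=C\lim_{t\to\infty}\E_y\Big[e^{-\int_0^tU(B_s)ds}\varphi(B_t)\Big].
\end{equation}
If $U=U_1(w)+U_2(z)$ in orthogonal coordinates, then $V=V_1(w)+V_2(z)$, and $U_1$ determines $V_1$ up to a constant.
\end{lemma}

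\begin{proof}
By the formulas of Girsanov and It\^o, the diffusion on $[0,t]$ has density
\begin{equation}\label{dens}
\exp\Big(\tfrac12V(B_0)-\tfrac12V(B_t)-\int_0^tU(B_s)\,ds\Big)
\end{equation}
with respect to Brownian motion. So the expectation in \eqref{FK} equals $e^{-V(y)/2}P_t(e^{V/2}\varphi)(y)$, and ergodicity gives \eqref{FK}. If $U$ splits, take $\varphi$ to be a product. The expectation then has the form $a_t(w)b_t(z)$. Hence $V$ splits, with $e^{-(V_1(w)-V_1(0))/2}=\lim_t a_t(w)/a_t(0)$.
\end{proof}

\subsection{Algebras of Polynomials Closed under $\Gamma$}

Let $\cA\subseteq\R[y]$ be an algebra closed under $\Gamma$, with fraction field $\cK$. Let $\bA$ be the algebra of polynomials that are algebraic over $\cK$. Fix a transcendence basis $f_1,\dots,f_m\in\cA$ of $\cK$. Call a point \emph{regular} if the gradients of the $f_a$ are independent there. A \emph{plaque} is a connected piece of a level set of $(f_1,\dots,f_m)$ that is relatively open and consists of regular points.

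By the Jacobian criterion, a rational function is algebraic over $\cK$ exactly when its gradient lies in $H_y=\operatorname{span}\{\nabla f_a(y)\}$ at all regular points of its domain. Thus $\bA$ consists of the polynomials that are constant on every plaque. Implicit differentiation writes the gradient of an algebraic element as a combination of the $\nabla f_a$ with algebraic coefficients. So algebraic elements are closed under $\Gamma$.

\begin{lemma}\label{geom}
\begin{enumerate}
\item[(i)] $\bA$ is closed under $\Delta$.
\item[(ii)] There are a subspace $W$ and a point $c_0$ such that $q_0=|\Pi_W(y-c_0)|^2\in\bA$, and every element of $\bA$ depends only on $\Pi_Wy$.
\item[(iii)] Some $p\in\cK$ satisfies
\begin{equation}\label{hess}
\Gamma(f,\Gamma(f,p))-\tfrac12\Gamma(\Gamma(f,f),p)=2\Gamma(f,f)\qquad\text{for all }f\in\cA .
\end{equation}
For every such $p$ there is a point $c$ with $\frac14\Gamma(p,p)=|\Pi_W(y-c)|^2$.
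\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $f\in\bA$ and a plaque $\Sigma$. Put $\Psi_t(y)=y+t\nabla f(y)$ and $J_t=\mathbf I+t\nabla^2f$. By Lemma~\ref{lines}, $g\circ\Psi_t\in\bA[t]$ for $g\in\bA$. Consider, for $y\in\Sigma$, the vectors
\begin{equation}\label{vecs}
\nabla(f_a\circ\Psi_t)(y)=J_t(y)\,\nabla f_a(\Psi_ty)\in H_y,\qquad a=1,\dots,m .
\end{equation}
Their Gram determinant is a polynomial in $t$ that is nonzero at $0$ and does not depend on $y\in\Sigma$. We claim that $J_t$ is invertible on $\Sigma$ whenever $t$ is not one of its roots.

First, $J_t\nabla f=\nabla(f+\frac t2\Gamma(f,f))\in H_y$. For small $t$ the matrix $J_t(y)$ is invertible and the vectors \eqref{vecs} span $H_y$. So $\nabla f(y)$ and the $\nabla f_a(\Psi_ty)$ are linearly dependent. This is a polynomial condition on $t$, and so holds for all $t$. If $t$ is not a root, it follows that
\begin{equation}\label{back}
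\nabla f(y)=\sum_a\lambda_a\nabla f_a(\Psi_ty),\qquad y\in\Sigma .
\end{equation}
The coefficients solve the nonsingular system $\sum_a\lambda_a\Gamma(f_a,f_b)\circ\Psi_t=\partial_t(f_b\circ\Psi_t)$, so they are constant on $\Sigma$.

Now let $J_t(y)v=0$. Since $J_t$ is symmetric, $v$ is orthogonal to the vectors \eqref{vecs}, hence tangent to $\Sigma$. Differentiating \eqref{back} along $v$ gives
\[
\nabla^2f(y)v=\sum_a\lambda_a\nabla^2f_a(\Psi_ty)J_t(y)v=0 .
\]
Thus $v=J_t(y)v=0$, which proves the claim. The eigenvalues of $\nabla^2f$ on $\Sigma$ therefore lie in a finite set. Their sum $\Delta f$ is constant on $\Sigma$, so $\Delta f\in\bA$.

(ii) Put $\Gamma_n(f,g)=\langle D^nf,D^ng\rangle$. By (i) and the identity
\[
2\Gamma_{n+1}(f,g)=\Delta\Gamma_n(f,g)-\Gamma_n(\Delta f,g)-\Gamma_n(f,\Delta g),
\]
the algebra $\bA$ is closed under each $\Gamma_n$. Among its nonnegative elements of degree at most two, choose one whose Hessian has maximal rank. Write it as $(y-c_0)^TQ(y-c_0)$ plus a constant, and let $W$ be the range of $Q$. Taking sums shows that the Hessian of every other such element vanishes on $W^\perp$.

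Repeated use of $\Gamma$ gives $(y-c_0)^TQ^n(y-c_0)\in\bA$ for $n\ge1$, hence $q_0\in\bA$. Now $\frac12\Gamma(q_0,\cdot)$ is the Euler operator in $w=\Pi_W(y-c_0)$. So $\bA$ is spanned by polynomials $g$ that are homogeneous in $w$. If such a $g$ has total degree $e\ge1$, then $\Gamma_{e-1}(g,g)$ is a nonnegative quadratic in $\bA$. Its Hessian vanishes on $W^\perp$, which says that the leading form of $g$ depends only on $w$. Thus $g$ has degree $e$ in $w$ and involves no other variable.

(iii) Equation \eqref{hess} says that $\nabla^2p[\nabla f,\nabla f]=2|\nabla f|^2$, so $q_0$ satisfies it. The derivations $\Gamma(f,\cdot)$, $f\in\cA$, preserve $\cK$. They therefore preserve the finite extension $\cK(q_0)$ and commute with its trace to $\cK$. The normalized trace of $q_0$ is the required $p$.

Given any such $p$, put $\ell=p-q_0$. At a generic point, $\nabla\ell\in H_y$ and $\nabla^2\ell$ vanishes on $H_y\times H_y$. So the gradient $2\nabla^2\ell\,\nabla\ell$ of $\Gamma(\ell,\ell)$ is orthogonal to $H_y$. It also lies in $H_y$, because $\Gamma(\ell,\ell)$ is algebraic over $\cK$. Hence $|\nabla\ell|$ is a constant $\kappa$.

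We show that $\ell$ is affine, assuming as we may that $\kappa>0$. On a line through its domain, $\ell$ is rational with bounded derivative and so has no pole. Thus $\ell$ is $\kappa$-Lipschitz. Its gradient lines are straight, so with $v=\nabla\ell(y)/\kappa$ we have $\ell(y+tv)=\ell(y)+\kappa t$ for small $t$, and hence identically. Letting $t\to\pm\infty$ in $|\ell(z)-\ell(y)-\kappa t|\le\kappa|z-y-tv|$ gives $\ell(z)=\ell(y)+\kappa v\cdot(z-y)$.

Finally $\ell\in\bA$, so it depends only on $\Pi_Wy$. Completing the square finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\textbf{(a) implies (b).} Let $\cA$ be the algebra of matched pairs of polynomials. By Proposition~\ref{theta}(ii), one component of a pair is zero exactly when the other is. So $\cA$ and its fraction field $\cK$ embed in both $\R(y)$ and $\R(y')$, compatibly with $\Gamma$. Lemma~\ref{geom} applies on each side. It gives algebras $\bA,\bA{}'$ and subspaces $W,W'$, both containing $\R^S$.

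\emph{Step 1: the squared radius is matched.} Take $p\in\cK$ satisfying \eqref{hess} on the first side. It then satisfies \eqref{hess} on the second side too. By Lemma~\ref{geom}(iii) and Proposition~\ref{theta}(iii), the pair
\[
q=|\Pi_W(y-c)|^2,\qquad q'=|\Pi_{W'}(y'-c')|^2
\]
belongs to $\cA$ for suitable $c,c'$. Take these points as origins, and normalize $V(0)=V'(0)=0$.

\emph{Step 2: $U$ is matched up to a constant, and $N=N'$.} Conjugate all matched pairs as in \eqref{gauge}, each component by its own energy. This leaves multiplication operators unchanged. Write $y=(w,z)\in W\times W^\perp$. Up to a constant, $\frac14[\Delta-U,q]$ is the Euler operator $w\cdot\nabla_w$. Under commutation with it:
\begin{itemize}
\item $\Delta_w$ has eigenvalue $-2$;
\item $\Delta_z-U(0,z)$ has eigenvalue $0$;
\item the part of $U$ of degree $j\ge1$ in $w$ has eigenvalue $j$.
\end{itemize}
One interpolating polynomial in this commutator extracts the parts with positive eigenvalue on both sides. Hence $U(w,z)-U(0,z)$ and its primed counterpart form a pair in $\cA$. By Lemma~\ref{geom}(ii), this function does not depend on $z$. So $U$ splits, and $V$ splits by Lemma~\ref{fk}. Minimality gives $W=\R^N$, and likewise $W'=\R^{N'}$.

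Thus $q=|y|^2$, $q'=|y'|^2$, and $(U-U(0),U'-U'(0))\in\cA$. The functions $q$ and $q'$ have the same law, and $\pi(q\le r^2)$ is of order $r^N$ as $r\to0$. Hence $N=N'$.

\emph{Step 3: $V$ is algebraic over $\cK$.} By Lemma~\ref{geom}(i), every product of $\Delta$, $U$ and $q$ sends $1$ into $\bA$, and so to a function constant on plaques. By Lemma~\ref{walk}, the process $(U(B_t),q(B_t))$ has the same law from any two starting points of a plaque. Formula \eqref{FK} with a radial $\varphi$ shows that $V$ is constant on plaques. Thus $V\in\bA$, and likewise $V'\in\bA{}'$. In particular $L$ preserves $\bA$ and $L'$ preserves $\bA{}'$.

\emph{Step 4: from $U$ to $V$.} Put
\[
\mathcal N=\{(g,g')\in\bA\times\bA{}':\Theta g=g'\},\qquad\mathbf V=(V,V').
\]
The space $\mathcal N$ contains $(1,1)$ and is invariant under $\cA$ and $(L,L')$. We show that it is invariant under multiplication by $\mathbf V$.

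Let $\mathcal F$ and $\mathcal F'$ be the algebraic closures of $\cK$ in $\R(y)$ and $\R(y')$. They are finite over $\cK$, since subextensions of a finitely generated field extension are finitely generated. The Euler derivation $E=y\cdot\nabla=\frac12\Gamma(q,\cdot)$ and its primed version agree on $\cK$ and preserve it. So they define a derivation $E$ of $\mathcal R=\mathcal F\times\mathcal F'$. We have
\[
\tfrac14[L,q]-\tfrac N2=E-\tfrac12(EV).
\]
Hence the $\cK$-span $\mathcal X$ of $\mathcal N$ in $\mathcal R$ is invariant under $E-\frac12(E\mathbf V)$.

Write $\R(y)=\mathbb F(s)$, where $s=y_1$ and $\mathbb F=\R(y_2/y_1,\dots,y_N/y_1)$. Let $\mathbb P$ be the field of Puiseux series in $1/s$ over an algebraic closure of $\mathbb F$. It is algebraically closed, it contains $\R(y)$ and hence $\cK$, and $E$ extends to it as $s\,d/ds$. The $\cK$-algebra homomorphisms $\sigma_1,\dots,\sigma_n:\mathcal R\to\mathbb P$ identify $\mathbb P\otimes_{\cK}\mathcal R$ with $\mathbb P^n$. They commute with $E$, because derivations extend uniquely to algebraic extensions.

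Put $V_i=\sigma_i(\mathbf V)$. The pair $\mathbf V$ is a finite sum of eigenvectors of $E$ in $\mathcal R$ with positive integer eigenvalues. So each $V_i$ is a polynomial in $s$ without constant term. The subspace $\mathbb P\otimes\mathcal X\subseteq\mathbb P^n$ is invariant under
\begin{equation}\label{conn}
(h_i)_i\longmapsto\big(Eh_i-\tfrac12h_i\,EV_i\big)_i .
\end{equation}
Like any subspace of $\mathbb P^n$, it is spanned by its nonzero vectors of minimal support. Let $h$ be one. Its image under \eqref{conn} is supported within the support of $h$, so it is a multiple of $h$. For $i,j$ in the support, this gives
\[
E(V_i-V_j)=2\,\frac{E(h_i/h_j)}{h_i/h_j}.
\]
The left side contains only positive powers of $s$. The right side contains none, because $E$ does not raise the leading exponent of a series in $1/s$. Hence $V_i=V_j$, and $h$ is an eigenvector of multiplication by $\mathbf V$.

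Therefore $\mathbf V$ preserves $\mathbb P\otimes\mathcal X$, and so it preserves $\mathcal X=(\mathbb P\otimes\mathcal X)\cap\mathcal R$. For $(g,g')\in\mathcal N$, clearing denominators gives a nonzero $(f,f')\in\cA$ with
\[
f'V'g'=\Theta(fVg)=f'\Theta(Vg).
\]
Thus $(Vg,V'g')\in\mathcal N$, as required.

\emph{Step 5: evaluation at the origin.} Let $\mathcal E$ be the algebra of pairs generated by $(L,L')$, $\cA$ and $\mathbf V$. By Step 4, $\Theta(T1)=T'1$ for all $(T,T')\in\mathcal E$. Proposition~\ref{theta}(ii) and $\Theta^*1=1$ give
\[
\int_{|y|\le r}T1\,d\pi=\int_{|y'|\le r}T'1\,d\pi' .
\]
Divide by the common mass of the two balls and let $r\to0$. Then $(T1)(0)=(T'1)(0)$.

In particular, \eqref{gauge} shows that $(\Delta-U,\Delta-U')\in\mathcal E$, so $U(0)=U'(0)$. By Step 2, $\mathcal E$ now contains $(U,U')$, and hence $(\Delta,\Delta)$. It also contains $(\Delta V,\Delta V')$, since $\Delta V=\frac12\Gamma(V,V)-2U$. This proves (b).

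\textbf{(b) implies (c).} Iterated double commutators with $\Delta$ express $U$ and every $\partial^\alpha V$ through the operators in (b), by the same formulas on both sides. By Lemma~\ref{walk}, these functions and the observed coordinates have the same joint law along Brownian motions from $c$ and $c'$. The density \eqref{dens} is a functional of them. So they have the same joint law along the two diffusions from $c$ and $c'$. Shift time by $t_0$ and let $t_0\to\infty$.

\textbf{(c) implies (d).} On $[0,t]$, the forced process has density
\begin{equation}\label{force}
\exp\Big(\tfrac12\int_0^t\mathbf u_s\cdot\big(d[\vy_s]_S+[\nabla V(\vy_s)]_S\,ds\big)-\tfrac14\int_0^t|\mathbf u_s|^2ds\Big)
\end{equation}
with respect to the stationary one. By (c), the joint law of this density and the observed path is the same in both networks.

\textbf{(d) implies (a).} Take $\mathbf u=0$.

The last assertion of the theorem follows by discarding decoupled variables. Indeed, by (c) the polynomial $\partial_k\partial_jV$, for $k,j\in S$, vanishes identically in both networks or in neither. \qed

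\subsection{Proof of Corollary~\ref{whole}}

If $V$ splits along $W$, then $\Pi_W$ commutes with $\nabla^2V(y)$ for all $y$. It then commutes with the leading part, a multiple of $\operatorname{diag}(c_ky_k^{d-2})$. So $W$ is spanned by a set of nodes that contains $S$ and has no link to the other nodes. Thus $V$ is minimal, and the preceding proof applies.

Let $\mathcal B$ consist of the pairs of multiplication operators in $\mathcal E$. It is closed under $\Gamma$ and contains $q$, so it contains the homogeneous parts of its elements. In particular it contains $p_1=\sum_kc_ky_k^d$. Repeated use of $\Gamma(p_1,\cdot)$ gives
\[
p_n=\sum_k(c_ky_k^{d-2})^ny_k^2,\qquad n\ge1 .
\]
The Jacobian of $p_1,\dots,p_N$ is a Vandermonde determinant times a nonzero monomial. Hence $H_y=\R^N$ at some point $y$.

By Lemma~\ref{walk}, any finite list from $\mathcal B$ has the same law, and hence the same range, on the two spheres of radius $|y|$. By compactness, some $y'$ satisfies $g(y)=g'(y')$ for all pairs in $\mathcal B$. Lemma~\ref{lines} now gives a rigid motion that carries $V$ to $V'$ and preserves the observed coordinates. If $V'$ also has a diagonal leading form, the linear part conjugates a diagonal matrix with distinct entries to a diagonal matrix. It is then a signed permutation. \qed

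\subsection{Proof of Theorem~\ref{torus}}

If the energies split as stated, $w$ solves the same closed equation in both networks. Start both at the same $w$, intervene from time $t_0$ on, and let $t_0\to\infty$. This shows that the responses, and hence the observed laws, agree.

Conversely, suppose the observed laws agree. The proof of Proposition~\ref{theta}(i) works on the torus, with analytic coefficients in place of polynomial ones and with $\cos y_k,\sin y_k$ in place of $y_k$. Let $\cA$ be the algebra of matched pairs of analytic functions. Let $\Lambda\subseteq\mathbb Z^N$ be the union of the Fourier supports of their first components, and let $W$ be the span of $\Lambda$. These components depend only on $\Pi_Wy$. Define $W'$ likewise.

\emph{Step 1: $H_y=W$ at some point.} Choose $f_1,\dots,f_m\in\cA$ with generically independent gradients, with $m$ maximal. Define regular points and plaques as before. Elements of $\cA$ are constant on plaques.

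For $\omega\in\Lambda$ put $\nu_\omega(y)=(\omega\cdot\nabla f_a(y))_a$. If $\nu_\omega\equiv\nu_{\tilde\omega}$, then $\omega-\tilde\omega$ is orthogonal to all gradients, hence to $\Lambda$, so $\omega=\tilde\omega$. We can therefore choose a regular point $y$ at which the $\nu_\omega$ are distinct.

Let $\gamma(s)$ be an analytic curve through $y$ within a plaque. For all but countably many $s$, the $\nu_\omega(\gamma(s))$ are distinct too. For $g\in\cA$, Lemma~\ref{lines} shows that the function of $t\in\R^m$ given by
\[
g\Big(\gamma(s)+\sum_at_a\nabla f_a(\gamma(s))\Big)=\sum_{\omega}\hat g(\omega)\,e^{i\omega\cdot\gamma(s)}\,e^{i\nu_\omega(\gamma(s))\cdot t}
\]
does not depend on $s$. An absolutely convergent trigonometric series with distinct frequencies determines its coefficients. So if $\hat g(\omega)\ne0$, the continuous function $e^{i\omega\cdot\gamma(s)}$ takes countably many values and is constant. The plaque is thus orthogonal to $W$ at $y$, which means $H_y=W$.

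\emph{Step 2: common coordinates.} Any finite list from $\cA$ has the same moments on both sides. It is bounded, so it has the same law and the same range. By compactness, some $y'$ satisfies $g(y)=g'(y')$ for all pairs. Lemma~\ref{lines} gives an isometry of $W$ into $W'$, and by symmetry the dimensions agree.

Hence there are Euclidean coordinates $(w,z)$ and $(w,z')$, with $w\in\R^m$, in which the two components of every pair in $\cA$ are the same function of $w$. Applying this to $\cos y_k$ and $\sin y_k$ shows that the observed coordinates can be taken among the coordinates of $w$.

\emph{Step 3: the energy.} Conjugate the matched pairs as in \eqref{gauge}. The operators $X_a=[\Delta-U,f_a]=2\nabla f_a\cdot\nabla+\Delta f_a$ act only on $w$, are formally skew-adjoint, and are the same on both sides. Let $\delta$ and $(G_{ab})$ be the determinant and the adjugate of the matrix $(\Gamma(f_a,f_b))$.

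The real, formally self-adjoint operators $\frac12(\delta\Delta_w+\Delta_w\delta)$ and $\frac14\sum_{a,b}X_aG_{ab}X_b$ have the same second-order part. Their difference is therefore multiplication by a function $\kappa(w)$, the same on both sides. So the conjugated algebra contains the pair with first component
\[
Q=\tfrac12\big(\delta(\Delta-U)+(\Delta-U)\delta\big)-\tfrac14\sum_{a,b}X_aG_{ab}X_b=\delta(\Delta_z-U)+\kappa .
\]
It then also contains the pair with first component
\[
\delta[X_a,Q]-[X_a,\delta]Q=-2\delta^2\,\nabla f_a\cdot\nabla_wU+\delta[X_a,\kappa]-\kappa[X_a,\delta].
\]
This is a multiplication operator, so by Step 2 it is the same function of $w$ on both sides. Since $\delta\ne0$ on a dense set, $\nabla_wU(w,z)=\nabla_wU'(w,z')$ everywhere. Hence $U=U_1(w)+U_2(z)$ and $U'=U_1(w)+U_2'(z')$. Lemma~\ref{fk} completes the proof. \qed

\subsection{Proof of Theorem~\ref{counter}}

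We build a Schr\"odinger operator on $\R^3$ with the symmetry of a square, together with two solutions that vanish on mirrors of different kinds. Each solution lifts to a positive one on $\R^5$.

\emph{Step 1: a complex solution.} Use coordinates $(\eta,\zeta)\in\R\times\mathbb C$ with $\zeta=re^{i\theta}$. Put
\[
a=r^4e^{-r^2}\tanh\eta,\qquad\vartheta=\theta+\tfrac12\arg\big(1-\tanh(a/2)e^{-4i\theta}\big),\qquad k=(\cosh a-\sinh a\cos4\theta)^{-1}.
\]
Then $\tan2\vartheta=e^a\tan2\theta$ and $\sin4\vartheta=k\sin4\theta$. Differentiation gives
\[
\nabla\vartheta=kr^{-2}Z,\qquad Z=\partial_\theta+\tfrac14\sin4\theta\;Y,\qquad Y=r^2\nabla a .
\]
Let $\Psi$ move each point along the flow of $Y$ for time $-\frac1{16}\cos4\theta$. It preserves $\theta$ and carries the field $\partial_\theta$ to $Z$. Let $m$ be the density of the image under $\Psi$ of the rotation-invariant density $m_0=e^{-(\eta^2+r^2)/2}$. Then $\operatorname{div}(mZ)=0$. Define
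\[
R=r\sqrt{m/k},\qquad\Phi=Re^{i\vartheta}.
\]
Since $\operatorname{Im}(\overline\Phi\Delta\Phi)=\operatorname{div}(R^2\nabla\vartheta)=0$, the function $U_*=\Delta\Phi/\Phi$ is real for $r>0$. Also $\Phi(\eta,i\zeta)=i\Phi(\eta,\zeta)$ and $\Phi(\eta,\bar\zeta)=\overline{\Phi(\eta,\zeta)}$. So $U_*$ is invariant under the symmetries of the square.

We check regularity at $r=0$. The functions $\vartheta-\theta$ and $k$ are analytic on $\R^3$, because $ae^{\pm4i\theta}$ are. Along the flow of $Y$ from $(\eta_0,\zeta_0)$, write $r=r_0e^\lambda$. Both $\dot\eta$ and $\dot\lambda$ equal $r_0^4$ times an analytic function of $(\eta,\lambda,r_0^2)$. So the solution at time $t$ is analytic in $(\eta_0,r_0^2,r_0^4t)$, and here $r_0^4t=-\operatorname{Re}\zeta_0^4/16$. Hence $\Psi$ is analytic. So is its inverse, obtained by reversing the time, and so are $m$ and $\Phi$.

The functions $\vartheta-\theta$, $k-1$ and $\Psi^{\pm1}-\mathrm{id}$ decay exponentially in $r$ with all derivatives, uniformly in $\eta$. The $\eta$-component of $\Psi^{\pm1}-\mathrm{id}$ also decays exponentially in $|\eta|$. Thus $\log(m/m_0)$ and $\log k$ are bounded with all their derivatives.

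\emph{Step 2: the two energies.} For $\alpha\in\{0,\pi/4\}$, write $e^{-i\alpha}\zeta=\zeta_1+i\zeta_2$ and let
\[
\phi_\alpha=\operatorname{Im}(e^{-i\alpha}\Phi)=R\sin(\vartheta-\alpha).
\]
This function is odd in $\zeta_2$ and solves $\Delta\phi_\alpha=U_*\phi_\alpha$. We have $\vartheta=\theta$ at multiples of $\pi/4$, and $\partial_\theta\vartheta=k$ is bounded above and below. Hence $\phi_\alpha/(\zeta_2\sqrt{m_0})$ is analytic, even in $\zeta_2$, bounded below by a positive constant, and bounded with all its derivatives.

For $(\eta,\zeta_1,v)\in\R\times\R\times\R^3$, define $e^{-V_\alpha/2}=\phi_\alpha/\zeta_2$ evaluated at $\zeta_2=|v|$. Then $V_\alpha$ has the stated form. The observed coordinate is $\eta$.

\emph{Step 3: equal observed laws.} Multiplication by $\zeta_2$ maps functions on $\R^5$ that are radial in $v$ onto functions on $\R^3$ that are odd in $\zeta_2$. It is unitary up to a constant factor, it is a bijection on the smooth compactly supported functions of these classes, and it intertwines the Laplacians. So the potential \eqref{gauge} of $V_\alpha$ is the lift of $U_*$. In particular $U_*$ is smooth and bounded below on all of $\R^3$, and both Schr\"odinger operators are essentially self-adjoint.

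For bounded real functions $g_j$ of $\eta$ and times $t_0\le\dots\le t_n$, the stationary process therefore satisfies
\[
\E\prod_jg_j(\eta_{t_j})=\frac{\int\phi_\alpha M\phi_\alpha}{\int\phi_\alpha^2},\qquad M=g_0e^{(t_1-t_0)(\Delta-U_*)}g_1\cdots e^{(t_n-t_{n-1})(\Delta-U_*)}g_n ,
\]
with integrals over $\R^3$. The real operator $M$ commutes with the quarter-turn of $\zeta$, which multiplies $\Phi$ by $i$. Hence $\int\Phi M\Phi=0$, and $\int\phi_\alpha M\phi_\alpha=\frac12\operatorname{Re}\int\overline\Phi M\Phi$ does not depend on $\alpha$. The same holds for the denominator.

\emph{Step 4: different responses.} Let $F_\alpha=-\partial_\eta V_\alpha$ be the force on the observed node. Its third moment is
\[
8\int\frac{(\partial_\eta\phi_\alpha)^3}{\phi_\alpha}\Big/\int\phi_\alpha^2 .
\]
Put $\beta=\vartheta-\alpha$, so that $\partial_\eta\phi_\alpha=R_\eta\sin\beta+R\vartheta_\eta\cos\beta$. Average the integrand with its quarter-turn, which replaces $\beta$ by $\beta+\pi/2$. The only term that still depends on $\alpha$ is $R^2\vartheta_\eta^3\cot2\beta$. Now
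\[
\cot2\vartheta-\cot(2\vartheta-\pi/2)=\frac2{\sin4\vartheta},\qquad\vartheta_\eta=\tfrac14a_\eta\sin4\vartheta .
\]
So the two third moments differ by a positive multiple of $\int R^2a_\eta^3\sin^24\vartheta$. This integral is positive, because $a_\eta>0$ for $r>0$.

Finally, apply the constant force $u=-2\lambda/t$, and write $\E^u$ for the forced expectation. By \eqref{force},
\[
\E^u\exp\Big(-\frac u2(\eta_t-\eta_0)+\frac{u^2t}4\Big)=\E\exp\Big(\frac\lambda t\int_0^tF_\alpha(\vy_s)\,ds\Big).
\]
As $t\to0$, the right side tends to $\E e^{\lambda F_\alpha(\vy_0)}$ by the inequalities of Fatou and Jensen. This limit is finite for every $\lambda$, since $F_\alpha+\eta$ is bounded. If the responses to all constant forces agreed, $F_0$ and $F_{\pi/4}$ would have the same moment generating function. That contradicts the difference of their third moments. \qed

\end{document}
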